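# A Short Proof of ReLU Expression Rates for Far-Field Maps in Acoustic Obstacle Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the expression rates of Fan, Hong and Jin for ReLU networks that approximate the far-field pattern of a star-shaped sound-soft obstacle. The infinitely many shape parameters are tied to one complex variable, so that the approximation error becomes the tail of a geometric series. No summability theory for polynomial chaos coefficients is needed. The argument also removes the logarithms from the network size and improves the rate in three dimensions. The medium may vary, and must be analytic only where the obstacle boundary moves. The original proof uses this condition without stating it, and we show that its holomorphy lemma is false without it.

**Key words:** obstacle scattering, far-field pattern, ReLU network, expression rate, shape holomorphy

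## 1 Introduction

Sampling methods for inverse obstacle scattering evaluate the map from the obstacle to its far-field pattern many times. This makes a neural network surrogate attractive, and raises the question of how large the network must be. Fan, Hong and Jin [6, Theorem 3.2] gave an answer for star-shaped obstacles in $\mathbb R^d$ whose shape coefficients decay with an index $q>0$. Their ReLU networks have size $O(n\log n\log\log n)$, depth $O(\log n\log\log n)$ and uniform error $O(n^{1-1/p})$, where

$$
(1+q)^{-1}<p<1\quad(d=2),\qquad (1+q)^{-1/2}<p<1\quad(d=3).\tag{1.1}
$$

The error is measured at one observation direction or in $W^{1,\infty}(\mathbb S^{d-1})$.

Existing proofs of such rates have two parts. The first establishes holomorphic dependence on the shape, through boundary integral operators [5] or a pulled-back weak formulation [6, 8, 9]. The second converts holomorphy into a rate. It estimates each coefficient of a Legendre or Taylor expansion on a polyellipse adapted to that coefficient, proves $\ell^p$ summability, selects an index set, and emulates the selected polynomials [3, 13, 15]. In [6], this part consists of four results imported from [13], together with Yarotsky's approximation theorem for Sobolev functions [16]. The recent shape surrogate bounds of Harbrecht and Schwab [7] also rest on a general expression theorem for holomorphic maps.

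Our contribution is to replace the second part by Cauchy's estimate in one variable (Lemma 3.3). We multiply the $j$th parameter by $t^{m_j}$, with $m_j$ proportional to $\log j$, and truncate the Taylor series in $t$. The observation direction is treated as $d$ further parameters, so both error bounds follow together. The first part becomes shorter too, since only local, qualitative holomorphy is required. We need no global reference transformation, shape derivative or $(\boldsymbol\beta,p,\varepsilon)$-holomorphy. Theorem 3.1 gives both bounds of [6] throughout (1.1), with size $O(n)$ and with a larger range of $p$ for $d=3$.

One hypothesis differs from the wording of [6]. That paper admits continuous piecewise analytic coefficients, and does not exclude an interface that meets the moving boundary. We exclude this case (Assumption 2.1) and do not prove the rates for it. The proof in [6] does not cover it either: Section 4 gives a counterexample to [6, Lemma 3.6], on which that proof rests. Away from the moving boundary we allow rougher coefficients than [6].

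Several ingredients are borrowed. The pull-back in Lemma 3.2 is a local form of that in [6, 8, 9]. The product networks in Lemma 3.4 come from [16, 15, 14]. Polynomial spaces of bounded weighted degree are standard [12], and we bound their dimension by Rankin's trick. Composing with a map of a disc into a neighbourhood of a segment before truncating a series is a classical device, used for instance by Barvinok [1, Section 2.2]. The closest work in spirit is that of Li and Zhang [11] on Kolmogorov widths. They also estimate Taylor terms in groups, using local multilinear expansions and a summability condition on blocks.

Section 2 fixes the setting, and Section 3 proves the rates. Section 4 discusses interfaces, and Appendix A treats point sources. Constants $C$ may change from line to line, but do not depend on the shape parameters or on the approximation parameters $n,N,L$. We put $Q=[-1,1]^{\mathbb N}$. For $f:Q\to\mathbb C$ we use the submultiplicative norm

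$$
\|f\|_{\rm Lip}=\sup_Q|f|+\operatorname{Lip}(f),
$$

where the Lipschitz constant refers to the $\ell^\infty$ distance. The size of a network is its number of nonzero weights and biases. Outputs in $\mathbb R^2$ are read as complex numbers.

## 2 Preliminaries

### 2.1 Acoustic obstacle scattering

Let $d\in\{2,3\}$. Fix a wave number $k>0$, a plane wave $u^{\rm i}(x)=e^{{\rm i}k\mathbf d\cdot x}$ with $|\mathbf d|=1$, and a reference ball $B$. Let $\sigma\ge\sigma_0>0$ be Lipschitz and let $\tau$ be real, bounded and measurable, with $\sigma-1$ and $\tau-1$ compactly supported. The continuous piecewise analytic coefficients of [6, Remark 3.2] are Lipschitz, because along every segment they are piecewise $C^1$ with a uniformly bounded derivative.

For an obstacle $\Omega$, the total field $u=u^{\rm i}+u^{\rm s}$ solves

$$
\nabla\cdot(\sigma\nabla u)+k^2\tau u=0\ \text{ in }\mathbb R^d\setminus(\overline\Omega\cup\overline B),\qquad u=0\ \text{ on }\partial\Omega\cup\partial B,\tag{2.1}
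$$

and $u^{\rm s}$ satisfies the Sommerfeld radiation condition. The far-field pattern $u^\infty$ is defined by

$$
u^{\rm s}(r\hat x)=r^{(1-d)/2}e^{{\rm i}kr}\big(u^\infty(\hat x)+O(r^{-1})\big),\qquad \hat x\in\mathbb S^{d-1},\ r\to\infty .
$$

### 2.2 Shape parameters

Let $\mathcal X=\mathbb C^d\times C^1(\mathbb S^{d-1};\mathbb C)$. A real element $y=(\mathbf a,\rho)$ of $\mathcal X$ describes the obstacle

$$
\Omega(y)=\{\mathbf a+te^{\rho(\omega)}\omega:\ 0\le t<1,\ \omega\in\mathbb S^{d-1}\}.
$$

Let $X_m$ be the real orthonormal Fourier basis on $\mathbb S^1$, and let $Y_{\ell,m}$ be the real orthonormal spherical harmonics on $\mathbb S^2$. As in [6, Lemma 3.5], fix $w,q>0$ and weights satisfying

$$
0\le w_m\le C(1+|m|)^{-2-q},\qquad
0\le w_{\ell,m}\le \frac{C(\ell+1)^{-3/2-q}(|m|+1)^{1/4}}{\binom{\ell+|m|}{2|m|}^{1/2}(\ell^2+m^2-\ell|m|+1)}.\tag{2.2}
$$

Put $\psi_j=(we_j,0)$ for $j\le d$. Let $\psi_{d+1},\psi_{d+2},\dots$ list the elements $(0,w_mX_m)$, or $(0,w_{\ell,m}Y_{\ell,m})$, by increasing degree $|m|$ or $\ell$. With $\mathbf a_0\in\mathbb R^d$ fixed, the shapes of [6] are

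$$
y(\eta)=(\mathbf a_0,0)+\sum_{j\ge1}\eta_j\psi_j,\qquad\eta\in Q.
$$

**Assumption 2.1.** For each $\eta\in Q$, the closure of $\Omega(y(\eta))$ is disjoint from $\overline B$, and $\sigma,\tau$ are real analytic in a neighbourhood of $\partial\Omega(y(\eta))$.

The forward map $U$ sends $\eta\in Q$ to the far-field pattern of $\Omega(y(\eta))\cup B$. We use (2.2) only through the following consequence.

**Proposition 2.1.** *If $0<s<q/(d-1)$, then $\sum_j j^s\|\psi_j\|_{\mathcal X}<\infty$.*

### 2.3 Proof of Proposition 2.1

An element of degree $\ell$ has index $j\le C(\ell+1)^{d-1}$. It therefore suffices to show that the norms of the elements of degree $\ell$ sum to at most $C(\ell+1)^{-1-q}$. For $d=2$ this follows from $\|X_m\|_{C^1}\le C(1+|m|)$.

For $d=3$, the addition theorem gives

$$
\sum_mY_{\ell,m}^2=\frac{2\ell+1}{4\pi},\qquad \sum_m|\nabla Y_{\ell,m}|^2=\ell(\ell+1)\frac{2\ell+1}{4\pi},
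$$

so $\|Y_{\ell,m}\|_{C^1}\le C(\ell+1)^{3/2}$. In (2.2) we have $\ell^2+m^2-\ell|m|\ge\frac34\ell^2$. The binomial coefficient is at least $\ell+1$ unless $m\in\{0,\pm\ell\}$, so its inverse square roots sum over $m$ to at most $C(\ell+1)^{1/2}$. Hence $\sum_mw_{\ell,m}\le C(\ell+1)^{-11/4-q}$, and the norms sum to at most $C(\ell+1)^{-5/4-q}$. ∎

## 3 Expression rates of ReLU approximations

The proof has four steps.

- **Step 1.** Write (2.1) as an invertible problem on a bounded domain (Lemma 3.1).
- **Step 2.** Extend the far field to nearby complex shapes by a Neumann series (Lemma 3.2).
- **Step 3.** Obtain a sparse polynomial from a Taylor series in one variable (Lemma 3.3).
- **Step 4.** Replace each monomial by a network (Lemma 3.4 and Theorem 3.1).

### 3.1 Reformulation on a bounded domain

Fix an open ball $B_{\rm o}$, centred at the origin, that contains $\overline B$, the closures of all the obstacles, and the supports of $\sigma-1$ and $\tau-1$. Let $\nu$ be its outer normal. For $g\in H^{1/2}(\partial B_{\rm o})$, let $\tilde g$ be the radiating Helmholtz solution outside $B_{\rm o}$ with trace $g$, and put $\Lambda g=-\partial_\nu\tilde g$. We use three classical facts.

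- The map $\Lambda:H^{1/2}(\partial B_{\rm o})\to H^{-1/2}(\partial B_{\rm o})$ is bounded, and $\operatorname{Re}\langle\Lambda g,g\rangle\ge0$ [2].
- If $\operatorname{Im}\langle\Lambda g,g\rangle=0$, or if $\tilde g$ has zero far field, then $\tilde g=0$ (Rellich; see [4, Chapters 2–3]).
- A solution of $\nabla\cdot(\sigma\nabla u)+k^2\tau u=0$ in a connected open set vanishes identically if it vanishes on a nonempty open subset [10, Section 17.2].

For a real shape $y$, put $E(y)=B_{\rm o}\setminus(\overline{\Omega(y)}\cup\overline B)$. Let $\mathcal H$ consist of the functions in $H^1(E(y))$ that vanish on $\partial\Omega(y)\cup\partial B$. Problem (2.1) is equivalent to $Au=b$, where $A:\mathcal H\to\mathcal H'$ and $b\in\mathcal H'$ are given by

$$
\langle Au,v\rangle=\int_{E(y)}(\sigma\nabla u\cdot\nabla\bar v-k^2\tau u\bar v)\,dx+\langle\Lambda u,v\rangle,\qquad
\langle b,v\rangle=\langle\Lambda u^{\rm i}+\partial_\nu u^{\rm i},v\rangle.
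$$

**Lemma 3.1.** *The operator $A$ is invertible.*

*Proof.* By the first fact, $A$ is a compact perturbation of a coercive operator, so it suffices to prove injectivity. If $Au=0$, then $\operatorname{Im}\langle\Lambda u,u\rangle=\operatorname{Im}\langle Au,u\rangle=0$. By the second fact, the radiating continuation of $u$ vanishes outside $B_{\rm o}$. The third fact gives $u=0$. ∎

By Green's representation formula [4], $u^\infty$ is the restriction to $\xi\in\mathbb S^{d-1}$ of

$$
F(\xi,y)=c_d\int_{\partial B_{\rm o}}\big(\Lambda u^{\rm s}-{\rm i}k(\xi\cdot\nu)u^{\rm s}\big)e^{-{\rm i}k\xi\cdot x}\,ds(x),\tag{3.1}
$$

where $c_2=e^{{\rm i}\pi/4}/\sqrt{8\pi k}$ and $c_3=1/(4\pi)$. The right-hand side is a bounded linear functional of the trace of $u^{\rm s}$, and this functional is entire in $\xi\in\mathbb C^d$.

### 3.2 Shape holomorphy

The set $K=[-1,1]^d\times y(Q)$ is compact in $\mathbb C^d\times\mathcal X$, since $\sum_j\|\psi_j\|<\infty$.

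**Lemma 3.2.** *For some $\delta>0$, the function $F$ has a bounded holomorphic extension to the $\delta$-neighbourhood of $K$.*

*Proof.* Fix $y=(\mathbf a,\rho)\in y(Q)$. Choose a smooth real cutoff $\chi$ equal to $1$ on $\partial\Omega(y)$. Take its support to be a compact subset of $B_{\rm o}\setminus(\overline B\cup\{\mathbf a\})$ near which $\sigma$ and $\tau$ are analytic. For $h=(\mathbf a',\rho')\in\mathcal X$, set

$$
T_h(x)=x+\chi(x)\big[\mathbf a'+(e^{\rho'(\omega)}-1)(x-\mathbf a)\big],\qquad\omega=\frac{x-\mathbf a}{|x-\mathbf a|}.
$$

The map $h\mapsto T_h-{\rm id}$ is holomorphic with values in $C^1(\overline{B_{\rm o}};\mathbb C^d)$, and it vanishes at $h=0$.

For small real $h$, the map $T_h$ is a diffeomorphism that carries $\partial\Omega(y)$ onto $\partial\Omega(y+h)$ and is the identity near $\overline B\cup\partial B_{\rm o}$. Thus it maps $E(y)$ onto $E(y+h)$. Changing variables turns the problem for the shape $y+h$ into $A_hu_h=b$ on the fixed space $\mathcal H$, where, with $J_h=DT_h$,

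$$
\langle A_hu,v\rangle=\int_{E(y)}\big[(\sigma\circ T_h)J_h^{-1}J_h^{-\top}\nabla u\cdot\nabla\bar v-k^2(\tau\circ T_h)u\bar v\big]\det J_h\,dx+\langle\Lambda u,v\rangle.
$$

The trace of the solution on $\partial B_{\rm o}$ is unchanged by this substitution.

The Taylor series of $\sigma$ and $\tau$ about points of $\operatorname{supp}\chi$ converge uniformly on complex balls of a common radius, and $T_h(x)=x$ at all other points. Hence the same formula defines $A_h$, holomorphically, for small complex $h$. Since $A_0$ is invertible, the Neumann series shows that $u_h=A_h^{-1}b$ is bounded and holomorphic near $h=0$. By (3.1), every point of $K$ is therefore the centre of a ball carrying a bounded holomorphic function that equals $F$ at the real points of the ball.

If two such balls meet, their intersection is convex and invariant under conjugation, so it contains real points. The two extensions agree at all these real points, and hence on the whole intersection. Finitely many of the balls cover $K$, and their union contains a $\delta$-neighbourhood of $K$. ∎

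### 3.3 Polynomial approximation through one variable

The next lemma is the core of the proof. It does not involve the scattering problem.

**Lemma 3.3.** *Let $z_0,z_1,\dots$ lie in a complex Banach space, with $\sum_{j\ge1}j^s\|z_j\|<\infty$ for some $s>0$. Put $z(\zeta)=z_0+\sum_{j\ge1}\zeta_jz_j$. Let $F$ be holomorphic, with $|F|\le M$, on the $\delta$-neighbourhood of $z(Q)$, and let $f=F\circ z$. Fix $\kappa>1$. For every real $N\ge2$ there is a polynomial $P$ such that:*

1. *$\|f-P\|_{\rm Lip}\le CN^{-s}$;*
2. *$P$ has degree at most $C\log N$ and involves only the $\zeta_j$ with $j\le\max(C,N)$;*
3. *$P$ has at most $CN^\kappa$ monomials, with coefficients of modulus at most $N^C$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $3\epsilon\sum_{j\ge1}\|z_j\|<\delta/2$, and let

$$
D=\{t\in\mathbb C:\operatorname{dist}(t,[-1,1])<\epsilon\}.
$$

Points of $D$ have modulus less than $2$, and a product of two of them lies within $3\epsilon$ of $[-1,1]$.

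Take a Riemann map of the unit disc onto $D$ that fixes $0$. Rotating and rescaling its argument gives $R>1$ and a holomorphic map $\phi:\{|t|<R\}\to D$ with $\phi(0)=0$ and $\phi(1)=1$. Choose $J\ge1$ with $2R\sum_{j>J}j^s\|z_j\|<\delta/2$, and define

$$
m_j=1,\quad\phi_j=\phi\quad(j\le J),\qquad\quad m_j=\lceil s\log_Rj\rceil,\quad\phi_j(t)=t^{m_j}\quad(j>J).
$$

Then $\phi_j(1)=1$ and $\phi_j(t)=O(t^{m_j})$ for all $j$. For $j>J$ and $|t|<R$, we also have $|\phi_j(t)|\le Rj^s$.

For $\zeta\in D^{\mathbb N}$ and $|t|<R$, consider

$$
g(t)=F\Big(z_0+\sum_{j\ge1}\phi_j(t)\zeta_jz_j\Big)=\sum_{l\ge0}g_l(\zeta)\,t^l.\tag{3.2}
$$

The argument of $F$ lies within $\delta$ of $z(Q)$. Indeed, moving the first $J$ coefficients $\phi_j(t)\zeta_j$ into $[-1,1]$ changes it by less than $\delta/2$, and so does deleting the other terms. Thus $g$ is holomorphic, $|g|\le M$ and $g(1)=f(\zeta)$. Put

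$$
L=\lfloor s\log_RN\rfloor,\qquad P=g_0+\dots+g_L.
$$

*Assertion 1.* Cauchy's estimate gives $|g_l(\zeta)|\le MR^{-l}$, and so

$$
|f-P|\le M\sum_{l>L}R^{-l}\le CN^{-s}\quad\text{on }D^{\mathbb N}.\tag{3.3}
$$

For $\zeta\in Q$ and $\|v\|_{\ell^\infty}\le1$, the function $t\mapsto(f-P)(\zeta+tv)$ is holomorphic in $|t|<\epsilon$ and obeys (3.3). Its derivative at $0$ therefore has modulus at most $CN^{-s}/\epsilon$. Since $Q$ is convex, this bounds $\operatorname{Lip}(f-P)$.

*Assertion 2.* Deleting the terms with $m_j>L$ in (3.2) changes $g$ by $O(t^{L+1})$, and so leaves $P$ unchanged. The remaining indices satisfy $j\le\max(J,N)$. Expand $f$ in its Taylor series at $0$ in these finitely many variables, and substitute $\phi_j(t)\zeta_j$ for small $t$. The monomial $\zeta^\mu$ acquires the factor $\prod_j\phi_j(t)^{\mu_j}=O(t^{\sum_jm_j\mu_j})$. Hence $P$ is a linear combination of the monomials $\zeta^\mu$ with

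$$
\sum_jm_j\mu_j\le L.\tag{3.4}
$$

Since every $m_j\ge1$, its degree is at most $L$.

*Assertion 3.* Let $\theta=R^{-\kappa/s}<1$. Then $\theta^{-L}\le N^\kappa$, and $\theta^{m_j}\le j^{-\kappa}$ for $j>J$. Summing over all finitely supported multi-indices, we find that the number of solutions of (3.4) is at most

$$
\sum_\mu\theta^{\sum_jm_j\mu_j-L}=\theta^{-L}\prod_{j\ge1}\frac1{1-\theta^{m_j}}\le CN^\kappa.
$$

The product converges because $\kappa>1$. Finally, (3.3) gives $|P|\le C$ on the polydisc $\{|\zeta_j|<\epsilon\}$. By Cauchy's estimate, each coefficient has modulus at most $C\epsilon^{-L}\le N^{C}$. ∎

### 3.4 Expression rates

We include the standard product construction [16, 15, 14], for which crude bounds suffice.

**Lemma 3.4.** *Fix $\gamma>0$. For every integer $L\ge2$, each monomial of degree at most $L$ can be approximated within $e^{-\gamma L}$ in $\|\cdot\|_{\rm Lip}$ by a ReLU network of size at most $CL^2$. These networks have a common depth, which is at most $CL\log L$.*

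*Proof.* Let $\lambda(x)=2x_+-4(x-\frac12)_+$ be the tent map on $[0,1]$. By induction on $m$, the function

$$
S_m(x)=|x|-\sum_{i=1}^m4^{-i}\lambda^{\circ i}(|x|),\qquad |x|\le1,
$$

is the piecewise linear interpolant of $x^2$ at the multiples of $2^{-m}$. It is computed by a network of size and depth $O(m)$. It is $2$-Lipschitz and takes values in $[0,1]$. Between adjacent nodes $x_1<x_2$, its error is $(x-x_1)(x_2-x)$. The error therefore has values in $[0,2^{-m}]$ and Lipschitz constant at most $2^{-m}$.

Put $\pi(x,x')=S_m(\frac{x+x'}2)-S_m(\frac{x-x'}2)$. For Lipschitz functions $v,v':Q\to[-1,1]$, it follows that $|\pi(v,v')|\le1$ and

$$
\operatorname{Lip}\pi(v,v')\le2(\operatorname{Lip}v+\operatorname{Lip}v'),\qquad
\|\pi(v,v')-vv'\|_{\rm Lip}\le2^{-m}(1+\operatorname{Lip}v+\operatorname{Lip}v').
$$

Pad the monomial with ones to $2^H$ factors, where $H=\lceil\log_2L\rceil$, and multiply them by a binary tree of copies of $\pi$. At each node, the exact and computed products both have norm at most $G=1+4^H$. Let $e_i$ be the largest error in $\|\cdot\|_{\rm Lip}$ at height $i$. Then $e_0=0$, and submultiplicativity gives $e_{i+1}\le2G(e_i+2^{-m})$. Hence $e_H\le(4G)^H2^{-m}$.

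Since $H\log(4G)=O(\log^2L)=O(L)$, some $m=O(L)$ gives $e_H\le e^{-\gamma L}$. The tree has size $O(Lm)$ and depth $O(Hm)$. ∎

**Theorem 3.1.** *Suppose that (2.2) and Assumption 2.1 hold, and let $0<\alpha<q/(d-1)$. For every $n>2$ there is a ReLU network $\widetilde U_n$, with input in $[-1,1]^n\times\mathbb S^{d-1}$ and output in $\mathbb R^2$, such that*

$$
\operatorname{size}(\widetilde U_n)\le Cn,\qquad\operatorname{depth}(\widetilde U_n)\le C(1+\log n\log\log n),
$$

$$
\sup_{\eta\in Q}\big\|U(\eta)-\widetilde U_n(\eta_1,\dots,\eta_n,\cdot)\big\|_{W^{1,\infty}(\mathbb S^{d-1})}\le Cn^{-\alpha}.
$$

*For each $x_0\in\mathbb S^{d-1}$ there is also a network $U_n$ on $[-1,1]^n$, with the same size and depth bounds, such that*

$$
\sup_{\eta\in Q}|U(\eta)(x_0)-U_n(\eta_1,\dots,\eta_n)|\le Cn^{-\alpha}.
$$

*In particular, both errors can be made $O(n^{1-1/p})$ for every $p$ in (1.1).*

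*Proof.* Choose $s$ and $\kappa$ with $\alpha<s<q/(d-1)$ and $1<\kappa<s/\alpha$. Regard $\zeta=(\xi_1,\dots,\xi_d,\eta_1,\eta_2,\dots)$ as a single point of $Q$. By Proposition 2.1 and Lemma 3.2, Lemma 3.3 applies to $f(\zeta)=F(\xi,y(\eta))$. In particular $\|f\|_{\rm Lip}<\infty$, so the zero network handles any finite set of values of $n$. We may thus assume that $n$ is large.

Take the polynomial $P$ of Lemma 3.3 with $N=n^{\alpha/s}$. It involves only $\xi$ and $\eta_1,\dots,\eta_n$, and $\|f-P\|_{\rm Lip}\le Cn^{-\alpha}$. Its degree is bounded by an integer $L$ with $\log n\le L\le C\log n$. The moduli of its coefficients sum to at most $n^{c}$, for a constant $c$.

Replace each monomial by its network from Lemma 3.4, with $\gamma=c+\alpha$. Put the real and imaginary parts of the coefficients in the output layer. The resulting network $\widetilde U_n$ satisfies

$$
\|f-\widetilde U_n\|_{\rm Lip}\le Cn^{-\alpha}+n^ce^{-\gamma L}\le Cn^{-\alpha}.\tag{3.5}
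$$

Its depth is at most $CL\log L\le C\log n\log\log n$. Its size is at most

$$
CN^\kappa L^2\le Cn^{\kappa\alpha/s}\log^2n\le Cn.
$$

Restricting (3.5) to $\xi\in\mathbb S^{d-1}$ gives the $W^{1,\infty}$ bound. Absorbing $\xi=x_0$ into the first-layer biases gives $U_n$.

Finally, let $p$ satisfy (1.1) and put $\alpha=1/p-1>0$. Then $\alpha<q$ if $d=2$, and $\alpha<\sqrt{1+q}-1<q/2$ if $d=3$. ∎

**Remark 3.1 (Convergence rate).** In three dimensions, every order below $q/2$ is attained, whereas (1.1) gives the orders below $\sqrt{1+q}-1$. Estimate (3.5) also controls the Lipschitz constant of the error with respect to the shape parameters.

## 4 An example and discussion

The proof of [6, Theorem 3.1], and its extension in [6, Remark 3.2], use complex differentiability of $h\mapsto\sigma\circ(T+h)$ and $h\mapsto\tau\circ(T+h)$ in $L^\infty$, for all small perturbations $h$ of a domain transformation $T$. Taking $h$ constant shows that this forces $\sigma$ and $\tau$ to be real analytic in the deformed region. That argument therefore already needs the analyticity in Assumption 2.1. The next example shows that holomorphy of the forward map can itself fail without it.

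**Proposition 4.1.** *Let $\sigma=1$ and $\tau(x)=1+(1-|x|^2)_+$, and let $\overline B$ lie outside the closed unit ball. Let $u_r$ be the total field for $\Omega=\{|x|<r\}$. There is no open interval about $r=1$ on which $r\mapsto u_r^\infty(\hat x)$ is real analytic for every $\hat x$.*

*Proof.* Suppose that there is such an interval. Let $u_r^0$ be the total field for $\sigma=\tau=1$. Its far field is analytic in $r$ by Lemma 3.2, and $u_r=u_r^0$ for $r\ge1$. So the two far fields also agree for $r<1$ close to $1$. Fix such an $r$. By Rellich's lemma and unique continuation, $u_r=u_r^0$ outside the unit ball.

The field $u_r^0$ does not vanish identically on the annulus $r<|x|<1$. Choose a spherical harmonic, with eigenvalue $\beta\ge0$, whose radial coefficient $f_0$ in $u_r^0$ is not identically zero there. Let $f$ be the corresponding coefficient of $u_r$. Then

$$
(t^{d-1}f')'+t^{d-1}(k^2\tau-\beta t^{-2})f=0\quad\text{on }(r,1),
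$$

and $f_0$ solves the same equation with $\tau=1$. Both functions vanish at $r$, and they have the same Cauchy data at $1$. In particular $f\not\equiv0$, and Green's identity gives

$$
\int_r^1(1-t^2)f(t)f_0(t)\,t^{d-1}\,dt=0.\tag{4.1}
$$

Each of $f,f_0$ is a constant multiple of a nontrivial real solution $v$ of its equation with $v(r)=0$. If $v(r')=0$ for some $r'\in(r,1]$, then

$$
\int_r^{r'}|v'|^2t^{d-1}dt\le2k^2\int_r^{r'}v^2t^{d-1}dt.
$$

Poincaré's inequality rules this out once $1-r$ is small, uniformly in $\beta$. Both real solutions therefore have a strict sign on $(r,1]$, which contradicts (4.1). ∎

This $\tau$ is continuous and piecewise polynomial. The obstacles arise in Section 2.2 by taking $\mathbf a_0=0$ and varying only the constant mode. Thus [6, Lemma 3.6], which asserts holomorphy of $U$ in each parameter, is false in its stated generality. The example does not disprove the network rates for such media, and we do not know whether they hold.

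## 5 Conclusion

The expression rates for the far-field map follow from a Neumann series, a Taylor series in one variable, and the standard product network. Lemma 3.3 applies unchanged to other holomorphic functions of affinely parametrized data with algebraic decay. Interfaces that meet the moving boundary require an argument that does not rely on holomorphy of the forward map.

## Appendix A. Point source excitation

Let the source $x_*$ be the centre of a small closed ball in $B_{\rm o}$ that is disjoint from $\overline B$ and from the closures of all the obstacles. As in the formulation of [6, Appendix A], let $\sigma=\tau=1$ on this ball. Let $\Gamma$ be the radiating fundamental solution of $\Delta+k^2$. Choose a smooth cutoff $\chi_0$, supported inside the ball and equal to $1$ near $x_*$. Then

$$
(\Delta+k^2)\big(\chi_0\Gamma(\cdot-x_*)\big)=\delta_{x_*}+r_0,
$$

where $r_0$ is smooth and supported in the ball. The total field is $\chi_0\Gamma(\cdot-x_*)+\tilde v$, where $A\tilde v=r_0$. Its far field is given by (3.1) with $\tilde v$ in place of $u^{\rm s}$.

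In Lemma 3.2, choose $\chi$ to vanish on the small ball. The right-hand side $r_0$ is then independent of $h$, and the proof is unchanged. Hence Theorem 3.1 also holds for the point source map $V$ of [6].
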